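# How Much Can Setup Jobs Prove? Single-machine Scheduling with Many Small Families

Claude

*Autonomous unpublished manuscript*

We study the setup-job strategy of Schutten, Van de Velde and Zijm for minimizing the maximum lateness of $n$ jobs with release dates and family setup times on a single machine. We allow the search to derive setup jobs in every node, to solve the resulting problem exactly, to branch on times, batches and precedences, and to reuse what it has proved. Our main result is unconditional. For bounded processing and setup times, dates of order $n$, and many small families, such a search with $e^{o(n)}$ nodes improves a simple root bound by only $o(n)$. If due dates equal release dates, this root bound is at least one third of the optimum, and on some instances any larger fraction requires exponentially many nodes. For random instances of the type used by Schutten et al., with a linear number of families, we find a sharp threshold in the workload. With high probability, forward search takes polynomial time below it, and every search in our model has exponential size above it. The model does not cover linear programming or Lagrangian bounds.

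*(Scheduling; Maximum Lateness; Family Setup Times; Setup Jobs; Branch-and-bound; Proof Complexity; Random Instances)*

## 1. Introduction

A machine that needs a setup between product families saves capacity by letting jobs wait for other jobs of their family. Waiting, however, endangers due dates and may leave the machine without work. To prove a schedule optimal, an algorithm must account for both effects. This paper determines the limits of one natural way of doing so.

We consider the problem $1|r_j,s_i|L_{\max}$. Jobs $J_1,\dots,J_n$ are partitioned into families $F_1,\dots,F_m$. Job $J_j$ has a processing time $p_j\ge1$, a release date $r_j\ge0$, a due date $d_j$, and a family index $f(j)$. A job of $F_i$ needs a setup of length $s_i\ge1$ unless it follows another job of $F_i$. The setup may precede the release date. The machine is available from time 0, preemption is not allowed, and the data are integral unless stated otherwise. We write $L^*$ for the minimum of $\max_j(C_j-d_j)$, where $C_j$ is the completion time of $J_j$.

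Without setups, the problem is NP-hard (Lenstra, Rinnooy Kan and Brucker 1977), but its preemptive bound is within $\max_jp_j$ of the optimum (Carlier 1982). Schutten, Van de Velde and Zijm (1996) extended this bound to family setups. They identify setups that must occur, turn them into *setup jobs* with time windows and precedence relations, and ignore all other setups. On random instances this roughly halved the gap at the root. They also observed a marked division into easy and hard instances. We ask how much better derivations and better search could achieve.

Known hardness results, such as those of Bruno and Downey (1978) and Cheng, Ng and Yuan (2003), concern the worst case and do not measure the strength of setup jobs. Unconditional lower bounds for branch-and-bound are known in integer programming (Chvátal 1980; Dey, Dubey and Molinaro 2023). Sidorov, Marijnissen and Demirović (2025) derive one for constraint solvers on a constructed scheduling problem from the pigeonhole principle. An overloaded time interval cannot be the source of hardness here, since the preemptive bound detects it at once. Wang et al. (2017) study phase transitions in single-machine scheduling experimentally. We know of no earlier lower bound for search with setup jobs.

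We define a polynomially computable bound $H$ and prove three results.

1. Suppose that processing and setup times are $O(1)$, dates are $O(n)$, and $\sum_i|F_i|^2=O(n)$. Then setup jobs prove $L^*\ge H-o(n)$ at the root, but proving $L^*>H+\varepsilon n$ takes $e^{\Omega(n)}$ nodes in our model (Theorem 1).
2. If $d_j=r_j$ for all $j$, then $L^*\le3H$. No subexponential search in the model improves the factor 3, even with two jobs per family (Theorems 2 and 3).
3. For Poisson arrivals and a linear number of families, in a parameter range that includes that of Schutten et al., the size of the search jumps from polynomial to exponential when the load without batching passes 1 (Theorem 4).

The underlying observation is that setup jobs charge a family only for setups that it cannot avoid. An optimal schedule may need many additional setups, although no particular family has to supply them.

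In §2, we define $H$ and the search model. In §3, we prove the general lower bound, and in §4, we apply it. Section 5 gives our conclusions.

## 2. Search with Setup Jobs

### 2.1. Preliminaries

For a trial value $L$, the *window* of $J_j$ is $W_j(L)=[r_j,d_j+L]$. Let

$$w=\max_i\sum_{J_j\in F_i}(p_j+s_i).$$

A *timetable* for $F_i$ is a schedule of $F_i$ alone, possibly with superfluous setups, in which

- every job lies in its window,
- every setup is followed immediately by a job, and
- consecutive jobs without a setup in between are less than $s_i$ apart.

A *batch* is the interval from the start of a setup to the completion of the last job that it serves. Its length is at most $w$. A *plan* consists of one timetable for each family. Timetables are *compatible* if their batches do not overlap.

We have $L^*\le L$ if and only if some plan is pairwise compatible. Indeed, in any schedule we may postpone each setup until just before its job, and insert a setup in each sufficiently long idle period between jobs of one family.

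For an interval $T$, consider the jobs with $W_j(L)\subseteq T$. Let $\nu_i$ be the largest number of them in $F_i$ with pairwise disjoint windows, and define

$$\Lambda_L(T)=\sum_{j:\,W_j(L)\subseteq T}p_j+\sum_i s_i\nu_i .$$

The *interval bound* $H$ is the smallest $L$ for which all windows are nonempty and $\Lambda_L(T)\le|T|$ for all $T$. Enlarging windows preserves this condition. Only $O(n^2)$ intervals matter, and each $\nu_i$ can be found greedily, so $H$ is computable in polynomial time.

OBSERVATION 1. *Changing each release date and due date by at most $a$ changes $H$ and $L^*$ by at most $2a$.*

This holds because each new window for $L+2a$ contains the old window for $L$, shifted by $a$.

### 2.2. Refutations

Fix $L$. For jobs of different families, the *arc* $J_j\prec J_k$ requires the batch of $J_j$ to end no later than the batch of $J_k$ begins. A *node* $N$ is given by an arbitrary set $X_i$ of timetables for each family and an arbitrary set of arcs. We identify $N$ with the set of plans that satisfy these conditions.

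A *modified problem* is a nonpreemptive single-machine feasibility problem with windows and precedence relations, but without setup times. Its jobs, called *tasks*, have positive lengths, and each is owned by a family. The modified problem is *valid* for $N$ if the following holds. For each timetable that occurs in $N$, we can choose a placement of the tasks of its family, without overlap and each inside a batch, such that in every plan of $N$ these placements respect all windows and precedence relations.

The intended tasks are the real jobs and the setup jobs. We do not restrict how they are derived. A node can be treated in two ways.

- It is *fathomed* if some valid modified problem is infeasible. In particular, an empty node can be fathomed.
- It is *split* on a set $Q$ of families if it is given children with the following property. For each choice of pairwise compatible timetables for $Q$ that occurs in $N$, some child contains all plans of $N$ that make this choice.

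A *refutation* of $L$ is a finite acyclic graph of nodes whose root contains all plans and in which every node is fathomed or split. Its *size* is the number of nodes, and its *width* is the largest $|Q|$. It proves that $L^*>L$: a compatible plan would pass from the root to a fathomed node, where it would solve the modified problem.

Width 2 suffices to branch on a starting time, on whether two jobs share a batch, or on the order of two jobs. Tightening a window or adding an arc by means of a modified problem is a split with a fathomed child. Children may be shared and may be larger than their parents. The model therefore includes memorization, as well as the learning of nogoods by resolution on such conditions.

LEMMA 1. *If $L<H-w$, then the root can be fathomed by setup jobs and the preemptive bound.*

PROOF. We may assume that no window is empty. There is then an interval $T$ with $\Lambda_{L+w}(T)>|T|$. For each of the $\nu_i$ jobs $J_j$ selected from $F_i$, the setup of its batch lies in $[r_j-w,d_j+L]=W_j(L+w)-w$. These intervals are disjoint, so the setups are distinct and may be introduced as setup jobs. Together with the real jobs, they require more than $|T|$ time units in $T-w$. □

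### 2.3. Forward Sequencing

A *state* $(S,t)$ consists of a set $S$ of scheduled jobs and, for each family, the earliest time $t_i$ at which its next job can start. Initially, $S=\emptyset$ and $t_i=s_i$. Extending the state by $J_j$ completes this job at $C=\max\{r_j,t_{f(j)}\}+p_j$. The new times are $C$ for its family and $C+s_i$ for every other family. Let $N(S,t)$ be the node in which each $J_j\notin S$ starts at or after $t_{f(j)}$.

A *forward search* extends each state by every unscheduled job, except that it may

- (a) skip an extension with $C>d_j+L$;
- (b) skip $J_j$ if it extends the state by a job that fits before $J_j$ without delaying it;
- (c) discard $(S,t)$ in favor of a state $(S',t')$, not itself discarded, with $S'\supseteq S$ and $t'\le t$;
- (d) fathom $N(S,t)$.

Rule (d) includes setup jobs derived for the unscheduled jobs alone. To see this, delete $S$ from a timetable and reposition its setups as in §2.1. Every resulting setup lies inside an old batch.

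LEMMA 2. *A forward search that ends after $V$ states without a complete sequence yields a refutation of width 2 and size $O(n^2V)$.*

PROOF. Consider a state that is extended, and call its unscheduled jobs $J_1,\dots,J_k$. Let "before" mean $\prec$ between families and the order of the jobs within a family. This relation is transitive in every plan. For $j\le h\le k$, let $N_{j,h}$ be $N(S,t)$ with the condition that $J_j$ comes before all other jobs among $J_1,\dots,J_h$.

Then $N_{1,1}=N(S,t)$, and $N_{j,h}$ splits on the families of $J_j$ and $J_{h+1}$ into $N_{j,h+1}$ and $N_{h+1,h+1}$. The node $N_{j,k}$ is contained in the node of the extension by $J_j$. In case (a) it is empty, and in case (b) it is contained in the node of the extension by the inserted job. Case (c) is also a containment. Each containment is a split with $Q=\emptyset$. The graph is acyclic, since $S$ never shrinks and grows at every extension. □

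Schutten et al. separate job sets $\mathcal A$ and $\mathcal B$ of one family only if, for the incumbent value $ub$, every window $W_j(ub-1)$ in $\mathcal A$ ends by the first release date in $\mathcal B$. For $L=ub-1-w$, no batch contains jobs from both sets, so their separating setup jobs are valid in our sense. Their unrelated setup jobs are weakenings of separating ones, and are valid as long as no setup is counted twice. Hence their algorithm, started with $ub=L^*$, yields a refutation of $L^*-1-w$. Their article does not list its dominance criteria; we cover those of types (b) and (c).

## 3. A Lower Bound on the Size of the Search

Call an instance *$b$-bounded* if

$$p_j,s_i\le b,\qquad r_j,|d_j|\le bn,\qquad\sum_i|F_i|^2\le bn .$$

For fixed $b$, we then have $w=O(\sqrt n)$. The next theorem shows that Lemma 1 is essentially all that a subexponential search can achieve.

THEOREM 1. *For all $b\ge1$ and $0<\varepsilon\le1$, there are $c>0$ and $n_0$ with the following property. For every $b$-bounded instance with $n\ge n_0$ and every $L\ge H+\varepsilon n$, each refutation of $L$ of width at most $cn$ has size at least $e^{cn}$.*

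We walk through the refutation while keeping a few families fixed and the others almost unrestricted. This pattern comes from lower bounds for resolution: bottleneck counting and random restrictions (Haken 1985; Beame and Pitassi 1996), their game form (Pudlák 2000), and the idea of disregarding weak restrictions (Razborov 2003). The new requirement is that the walk must survive every valid modified problem.

Throughout this section, $n$ is large and constants depend only on $b$ and $\varepsilon$.

### 3.1. Standard Timetables

We have $H\le4bn$, since every window $W_j(4bn)$ has length at least $2bn$. Hence all windows $W_j(H+\varepsilon n)$ lie in $[0,6bn]$. Put $g=8\lfloor\varepsilon n/48\rfloor$, so that $\varepsilon n/7\le g\le\varepsilon n/6$, and define the constants

$$Z=\frac{42b}{\varepsilon},\quad K=\Big\lceil\frac{100b^2}{\varepsilon}\Big\rceil,\quad\lambda=2bK,\quad\pi=Z^{-K},\quad\theta=\frac{\pi\varepsilon}{448\lambda K^2}.$$

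Divide time into *cells* $[0,g],[g,2g],\dots$. At most $Z$ of them lie in $[0,6bn]$. A cell is *admissible* for $J_j$ if it lies in $W_j(H+\varepsilon n)$. Let $V_j=W_j(H)+\varepsilon n/2$. Every cell containing a point within distance $2g$ of $V_j$ is admissible.

A family is *big* if it has more than $K$ jobs, and *small* otherwise. Big families contain at most $bn/K$ jobs in total. We fix their timetables once and for all. Each of their jobs forms its own batch in an admissible cell, and these batches are packed without idle time from the start of each cell. Their total length is at most $2b^2n/K\le g/7$.

A small family draws a random timetable as follows. Each job independently chooses an admissible cell uniformly at random. The jobs in one cell form a batch without idle time, in order of index. This batch starts at one of the $g/4$ integers in the third quarter of the cell, again chosen uniformly and independently.

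We call the possible outcomes *standard*. Their batches have length at most $\lambda$, stay inside their cells, and avoid the big families. Each assignment of the jobs to admissible cells has probability at least $\pi$. Given standard timetables for at most $\theta n$ other families, the probability of overlapping one of them is at most

$$K\cdot K\theta n\cdot\frac{2\lambda}{g/4}\le\frac\pi8.\tag{1}$$

A *position* fixes pairwise compatible standard timetables for a set $D$ of at most $\theta n$ small families. Every other small family is *free* and receives a set $Y_i$ of standard timetables of probability at least $1-\pi/2$. The position *lies in* $N$ if all resulting plans belong to $N$.

By (1), we can fix any free family at a compatible member of $Y_i$, as long as $|D|$ stays at most $\theta n$. The position then still lies in $N$.

### 3.2. Scheduling the Modified Problem

LEMMA 3. *If a position lies in $N$, then $N$ cannot be fathomed.*

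PROOF. Take a valid modified problem. For each task $A$, let $e(A)$ be its earliest start and $l(A)$ its latest completion over the plans of the position. Suppose that $A$ must precede $B$. If their owners differ, then $l(A)\le e(B)$, because the two timetables vary independently. In any case, $e(A)<e(B)$ and $l(A)<l(B)$. It therefore suffices to leave the tasks of fixed and big families in place, and to schedule each free task within $[e,l]$, respecting the precedence relations within its family.

Call a time $t$ *blocked* if $(t,t+\lambda)$ overlaps a batch of a fixed or big family. The blocked times have total length at most

$$g/7+Z\lambda+2\lambda K\theta n\le g-\lambda .$$

Release each free task at time $e$. Whenever the time is not blocked and no free task is in process, start a waiting task with smallest $l$. This rule avoids the fixed tasks and respects the precedence relations within families.

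Suppose that a task $A$ completes at a time $C>v=l(A)$. Let $u$ be the smallest time such that, throughout $[u,C)$, some free task with $l\le v$ is released and unfinished. Put $T=[u,v]$, and let $P$ be the total length of the free tasks with $[e,l]\subseteq T$. These include $A$. By the choice of $u$, each moment of $[u,C)$ is blocked, is spent on one of these tasks, or is spent on a single task begun before $u$. Hence

$$P>\max\{0,|T|-g\}.\tag{2}$$

We now choose a plan with little work in $T$. Let $T^-=[u+g,v-g]$, which may be empty. If $V_j\not\subseteq T^-$, then $V_j$ has a point $y<u+g$ or a point $y>v-g$. Assign $J_j$ to a cell containing $y-2g$ or $y+2g$, respectively. This cell is admissible and disjoint from $T$.

In each free family, the intervals $V_j\subseteq T^-$ can be pierced by as many points as there are intervals in a largest disjoint subcollection. Choose a cell for each point, and assign each of these jobs to the cell of a point in its interval.

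Each family's assignment has probability at least $\pi$, so it occurs in $Y_i$. In the resulting plan, the free batches that meet $T$ have total length 0 if $T^-$ is empty, and otherwise at most

$$\Lambda_H(T^--\varepsilon n/2)\le|T|-2g.$$

These batches contain all tasks counted in $P$, without overlap within a family. This contradicts (2). □

### 3.3. Releasing Fixed Families

Every split forces us to fix more families, so we must also be able to release some. For this purpose we fix a random set $R$ in advance.

Consider the small families in turn. Each joins $R$ with probability $\theta/8$ and, if it does, draws a standard timetable. As long as fewer than $\theta n$ timetables have been drawn, the draw is conditioned on compatibility with the earlier ones. By Markov's inequality, $|R|\le\theta n/4$ with probability at least $1/2$. A position *extends* $R$ if it fixes the families of $R$ at their drawn timetables.

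Suppose that some small families are each given a target set of standard timetables of probability at least $\pi/4$. Such a family is *hit* if it joins $R$ and draws from its target set. By (1), this has conditional probability at least $\sigma=\theta\pi/64$, whatever happened before. The hits therefore stochastically dominate independent events of probability $\sigma$.

LEMMA 4. *There is a constant $c_1>0$ such that every node $N$ has the following property with probability at least $1-e^{-c_1n}$. If a position extending $R$ with $|D|\le3\theta n/4$ lies in $N$, then so does a position extending $R$ with $|D\setminus R|\le\theta n/4$.*

PROOF. Call an arc between small families *trivial* if all standard timetables satisfy it. If $J_j\prec J_k$ is not trivial, then the last admissible cell of $J_j$ is no earlier than the first admissible cell of $J_k$. The arc is then violated if both of the following occur:

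- $J_j$ uses its last cell, and its batch starts in the later half of the possible starting times;
- $J_k$ uses its first cell, and its batch starts in the earlier half.

Each event has probability at least $1/(2Z)\ge\pi/4$.

Choose a maximal set of nontrivial arcs of $N$ between small families such that no two share a family. Let $\mathcal C$ be the set of their families. Every arc of $N$ between small families outside $\mathcal C$ is trivial. Let $\gamma\le\theta/8$ be a positive constant, chosen below.

*Case 1: $|\mathcal C|\ge\gamma n$.* With probability at least $1-(1-\sigma^2)^{\gamma n/2}$, the timetables of $R$ violate one of the chosen arcs. No position extending $R$ then lies in $N$.

*Case 2: $|\mathcal C|<\gamma n$.* Put $h=\lfloor\pi g/(32K)\rfloor$. Given standard timetables for $\mathcal C$, their *sketch* records, for each job, the start of its batch rounded up and the end rounded down to a multiple of $h$. Since $h=\Omega(n)$, there are at most $M^{\gamma n}$ sketches, for a constant $M$ independent of $\gamma$.

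Consider a small family $F_i\notin\mathcal C$. For each of its jobs, the arcs to and from $\mathcal C$ amount to one lower limit on the start of its batch and one upper limit on the end. Rounding relaxes each limit by less than $h$. The probability that a standard timetable satisfies the rounded limits but not the exact ones is thus at most

$$2Kh/(g/4)\le\pi/4.\tag{3}$$

For a sketch $z$, let $U_i(z)$ consist of the standard timetables in $X_i$ that satisfy the rounded limits and the arcs to and from big families. Call $F_i$ *narrow* for $z$ if $U_i(z)$ has probability less than $1-\pi/4$.

Consider the event that every sketch $z$ with at least $\theta n/8$ narrow families has a narrow family $F_i\in R$ whose timetable is outside $U_i(z)$. It fails with probability at most $M^{\gamma n}(1-\sigma)^{\theta n/8}$. For small $\gamma$, this is at most $e^{-\sigma\theta n/16}$. Assume that the event holds.

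Take a position as in the lemma. Fix the families of $\mathcal C$ that are still free, and let $z$ be the resulting sketch. Since the position lies in $N$, every $F_i\in R\setminus\mathcal C$ has its timetable in $U_i(z)$. Hence fewer than $\theta n/8$ families are narrow. Fix these as well; at most $\theta n$ small families are now fixed.

Next, release every small family that is not in $R\cup\mathcal C$ and is not narrow. Give it all standard timetables in $X_i$ that satisfy its arcs to and from $\mathcal C$ and the big families. By (3), this set has probability at least $1-\pi/2$. All its other arcs are trivial, and the conditions among the families that remain fixed held before. The new position therefore lies in $N$, and it has $|D\setminus R|\le\theta n/4$. □

PROOF OF THEOREM 1. Let $c=\min\{c_1/2,\theta/4\}$, and suppose that a refutation of width at most $cn$ has fewer than $e^{cn}$ nodes. By a union bound, there is an outcome with $|R|\le\theta n/4$ for which all nodes have the property of Lemma 4.

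Call a node *alive* if a position extending $R$ with $|D\setminus R|\le\theta n/4$ lies in it. The root is alive. By Lemma 3, a node that is alive is not fathomed, so it is split on some set $Q$. Fix the free families of $Q$. Now $|D|\le3\theta n/4$, and the timetables of $Q$ are pairwise compatible, so the position lies in a child. By Lemma 4, this child is alive. We obtain an infinite path in a finite acyclic graph, which is impossible. □

## 4. Worst-case and Random Instances

Theorem 1 turns any linear gap between $H$ and $L^*$ on bounded instances into an exponential lower bound. We now establish two such gaps.

### 4.1. The Factor Three

If $d_j=r_j$ for all $j$, then the objective is the maximum flow time, and ratios are meaningful. Divakaran and Saks (2011) give a constant-competitive online algorithm for this case; see also Mäcker et al. (2017). The counting in our next proof resembles the analysis of first-in-first-out broadcasting by Chang et al. (2011).

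THEOREM 2. *If $d_j=r_j$ for all $j$, then $H-w\le L^*\le3H$.*

PROOF. The first inequality follows from Lemma 1. For the second, repeatedly take the earliest ungrouped job of a family as a *leader*. If its release date is $v$, group it with all ungrouped jobs of its family released by $v+H$. Make this batch, including its setup, available at time $v+H$. Process the batches in order of availability, as early as possible.

Consider a batch whose leader is released at $v$. Its busy period begins at $u+H$, where $u\le v$ is the release date of a leader. All jobs from the start of this period through this batch have their windows $W_j(H)$ in $T=[u,v+2H]$. The leaders of one family have disjoint windows. The batch thus ends by $u+H+\Lambda_H(T)\le v+3H$, and none of its jobs is due before $v$. □

THEOREM 3. *For every $\eta>0$, there are $c>0$ and arbitrarily large instances with $d_j=r_j$, equal processing times, unit setup times, two jobs per family, and $w=O(1)$, for which every refutation of width at most $cn$ of any $L\ge(1/3+\eta)L^*$ has size at least $e^{cn}$.*

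PROOF. Fix an integer $p\ge2/(3\eta)$, and let $k$ be large. There are $M=8p^2$ periods of length $P=k(2p+1)$. Period $h=0,\dots,M-1$ has $k$ families of its own. Each has two jobs of length $p$, released at $hP$ and $hP+kp$. Thus $n=2kM$ and $w=2p+2$, and the instance is $(p+1)$-bounded.

Take $L=k(p+1)$, so that the two windows of a family intersect. Consider any run of consecutive release dates, from $u$ to $v$. The first contributes $L$ to the load. Each later one contributes exactly its distance from the previous one: $kp$ within a period, and $k(p+1)$ at the start of a period. The load is therefore $v-u+L$, and so $H\le k(p+1)$.

Suppose that $L^*\le3kp$. If a family of period $h$ forms a single batch, then this batch lies in

$$[hP+kp-w,\ hP+3kp+w].$$

At most $(2kp+2w)/(2p+1)$ such batches fit. For large $k$, at least $k/(4p)$ families of each period therefore need a second setup. The total work is at least $MP+2kp$, whereas the last window ends at $MP+2kp-k$. Hence $L^*>3kp$.

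It follows that $(1/3+\eta)L^*>k(p+2)\ge H+n/(2M)$, and Theorem 1 applies. □

### 4.2. A Threshold for Random Instances

Jobs arrive by a Poisson process with mean interarrival time $\tau$, and release dates are the arrival times rounded down. Processing times and family setup times are drawn from fixed distributions on $\{1,\dots,b\}$, with means $\bar p$ and $\bar s$. Each job chooses one of $m$ families uniformly. All these choices are independent. The due dates are arbitrary subject to $0\le d_j-r_j\le b$. We assume that

$$n/m\to\mu\in[5,\infty),\qquad\bar s\le\bar p\le\tau.\tag{4}$$

Put $\alpha=\bar p/\tau$, $\beta=\bar s/\tau$, and $\rho=\alpha+\beta$. Thus $\rho$ is the load if every job has its own setup. We write *whp* for "with probability tending to 1."

THEOREM 4. *Assume (4).*

*(i) If $\rho<1$, then whp $L^*=O(\log n)$, and forward search without setup jobs solves the instance in polynomial time.*

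*(ii) If $\rho>1$, then there are $\eta,c>0$ such that whp $L^*\ge H+2\eta n$, and every refutation of width at most $cn$ of any $L\ge L^*-\eta n$ has size at least $e^{cn}$.*

Part (i) uses the known idea that dynamic programming is efficient when few windows overlap (see De Weerdt, Baart and He 2021).

PROOF OF (i). Condition on the family setup times, whose average tends to $\bar s$ in probability. Number the jobs in order of arrival, and let $\xi_j$ be $p_j+s_{f(j)}$ minus the interarrival time before $J_j$. These variables are independent and identically distributed. They are at most $2b$, have bounded second moment, and whp have negative mean bounded away from 0. Hence $Ee^{\kappa\xi_j}\le1$ for a constant $\kappa>0$.

By Markov's inequality and a union bound, whp no sum of consecutive $\xi_j$ exceeds $3\kappa^{-1}\ln n$. Processing the jobs in order of arrival, each with its own setup, then gives lateness $O(\log n)$.

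For each of the $O(\log n)$ candidate values $L$, run a forward search. Fathom a state if an unscheduled job can no longer meet its window, and keep only the earliest state for each set $S$ and last family. If $r$ is the largest release date in a surviving $S$, then $S$ contains every job released before $r-b-L$. Whp each interval $[r-b-L,r]$ contains $O(\log n)$ release dates. Only $n2^{O(\log n)}$ sets $S$ therefore survive. □

For part (ii), Observation 1 allows us to estimate $H$ and $L^*$ with unrounded release dates and $d_j=r_j$. Let $\Theta$ be the time of arrival $n+1$, so that $\Theta/n\to\tau$. Divided by $\Theta$, the release dates form a uniform sample from $[0,1]$.

The data of any two families converge in total variation to two independent marked Poisson processes of rate $\mu$, and the family sizes have bounded moments. Let $\varphi$ be a function of one family's scaled data that grows at most quadratically in the family size. Chebyshev's inequality gives

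$$\frac1\Theta\sum_i\varphi(F_i)\to\frac{E\varphi}{\mu\tau}\quad\text{in probability},\tag{5}$$

where the expectation refers to the Poisson process. In particular, the instance is whp $b'$-bounded for a constant $b'$, and $w=o(n)$.

Scan a Poisson process of rate $\mu$ from 0, and call a point a *leader* if no earlier leader is within distance $\ell$. The number of leaders in $[0,x]$ is the largest number of points there that are pairwise more than $\ell$ apart. Let $q_\ell(x)$ be the probability that $[x-\ell,x)$ contains no leader. Leaders have intensity $\mu q_\ell(x)$, and that interval contains at most one. Hence

$$q_\ell(x)=1-\mu\int_{\max\{0,x-\ell\}}^xq_\ell .\tag{6}$$

Thus $q_\ell$ is continuous. Also, $q_\ell\ge e^{-\mu\ell}$, and $q_\ell(x)<1$ for $x,\ell>0$. Define

$$G(\ell,x)=\alpha x+\beta\int_0^xq_\ell-x-\ell .$$

By (5), for $L=\ell\Theta$, the jobs released in a fixed subinterval of scaled length $x$ have load $(x+\ell+G(\ell,x)+o(1))\Theta$.

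The expected number of leaders is nonincreasing in $\ell$, continuous in $\ell$ by dominated convergence, and $\mu$-Lipschitz in $x$. So $G$ is continuous and decreases in $\ell$ at rate at least 1. Since $G(0,1)=\rho-1>0$, there is a unique $\ell_0\in(0,\rho-1]$ with

$$\max_{0\le x\le1}G(\ell_0,x)=0.$$

Let $x_0$ attain this maximum. We have $x_0>0$, because $G(\ell_0,0)<0$.

For any $\delta>0$, we have $G(\ell_0+\delta,x)\le-\delta$ for all $x\in[0,1]$. Apply (5) to the finitely many intervals with endpoints on a grid of mesh at most $\delta/4$. Every subinterval of $[0,1]$ lies in one of these that is at most $\delta/2$ longer. Hence

$$H\le(\ell_0+\delta)\Theta\quad\text{whp}.\tag{7}$$

To attain the value $\ell_0\Theta$, a schedule would have to keep the machine busy from the start while using almost no avoidable setups. The next lemma says that too little suitable work arrives for this.

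LEMMA 5. *We have $\rho\,q_{\ell_0}(x_0)<1$.*

PROOF. Write $\ell=\ell_0$ and $q=q_\ell$. If $x_0<1$, then the derivative of $G$ in $x$ vanishes at $x_0$. So $1=\alpha+\beta q(x_0)>\rho q(x_0)$.

Now let $x_0=1$, and put $u=1-e^{-\mu\ell}$. By (6), $q(x)=e^{-\mu x}$ on $[0,\ell]$, and $q'(x)=\mu(q(x-\ell)-q(x))$ afterwards. On $[\ell,2\ell]$, with $t=\mu(x-\ell)$, this gives

$$q(x)=e^{-t}(1+t-u)\le e^{-u}.$$

The differential equation expresses each value on $[k\ell,(k+1)\ell]$ as a weighted average of values on $[(k-1)\ell,k\ell]$. So the bound holds for all $x\ge\ell$. By (4), $\rho\le2$, whence $\ell\le1$ and $q(1)\le e^{-u}$.

Suppose that $\rho q(1)\ge1$. Then $u\le\ln\rho\le\ln2$, and therefore $\mu\ell=-\ln(1-u)\le2u$. From $G(\ell,1)=0$, $1-q\le u$, $\mu\ge5$, and $\beta\le\rho/2$, we obtain

$$\rho-1=\ell+\beta\int_0^1(1-q)\le\Big(\frac25+\frac\rho2\Big)\ln\rho\le\Big(\frac25+\frac\rho2\Big)\frac{\rho-1}{\sqrt\rho}.$$

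This implies $(\sqrt\rho-1)^2\ge1/5$, which is false for $1<\rho\le2$. □

PROOF OF THEOREM 4(ii). For $0<y<x_0$, put

$$\Gamma(\ell,y)=y-\rho\int_{x_0-y}^{x_0}q_\ell-\frac{b\mu y^2}{\tau}.$$

By Lemma 5, we can fix $y$ with $\Gamma(\ell_0,y)>0$. Since $G(\ell_0,x_0)=0$, continuity gives an $\ell>\ell_0$ with

$$\Gamma(\ell,y)>-2b\,G(\ell,x_0).\tag{8}$$

We claim that $L^*>\ell\Theta-w$ whp. Suppose otherwise. Delete the jobs released after $x_0\Theta$, and take a compatible plan for the remaining jobs with $L=\ell\Theta-w$. Jobs released more than $\ell\Theta$ apart are then in different batches.

Call a job *early* if it is released by $y\Theta$. Let $\nu_i$ be the largest number of remaining jobs of $F_i$ that are released pairwise more than $\ell\Theta$ apart. Let $\nu_i^+$ be the same number after the early jobs are also deleted. Let $X$ be the number of families with more than $\nu_i$ batches, and let $I$ be the idle time in $[0,y\Theta]$. All work ends by $(x_0+\ell)\Theta$, so

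$$\sum_jp_j+\sum_is_i\nu_i+X+I\le(x_0+\ell)\Theta .$$

By (5), this gives

$$X+I\le(-G(\ell,x_0)+o(1))\Theta.\tag{9}$$

We next bound the work done in $[0,y\Theta]$. At most one batch, of length $o(n)$, straddles $y\Theta$. A batch that ends by $y\Theta$ contains only early jobs, so its family has at least $\nu_i^++1$ batches. Thus either $\nu_i>\nu_i^+$, or the family is counted in $X$. Charge $p_j+s_{f(j)}$ to each job in such a batch. There are three kinds of charges.

- *The first-released job of a family with $\nu_i>\nu_i^+$.* In the Poisson limit, this event has probability at most $E(\nu_i-\nu_i^+)=\mu\int_{x_0-y}^{x_0}q_\ell$, by stationarity. It is independent of the processing and setup times. By (5), these charges total at most $(\rho\int_{x_0-y}^{x_0}q_\ell+o(1))\Theta$.
- *The first-released job of a family counted in $X$.* These charges total at most $2bX$.
- *An early job that is not the first of its family.* There are at most as many of these as there are pairs of early jobs from one family. The limiting mean is $\mu^2y^2/2$ pairs per family, so these charges total at most $(b\mu y^2/\tau+o(1))\Theta$.

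Hence $I+2bX\ge(\Gamma(\ell,y)-o(1))\Theta$. The error terms depend on the instance but not on the plan. Since $I+2bX\le2b(X+I)$, this contradicts (8) and (9) whp, and the claim follows.

Together with (7) for $\delta=(\ell-\ell_0)/2$, the claim gives $L^*\ge H+2\eta n$ whp for some $\eta\in(0,1]$. Theorem 1 with $\varepsilon=\eta$ completes the proof. □

Schutten et al. draw $m$ uniformly from $[2,\lfloor n/5\rfloor]$. We may write $m=2+\lfloor U(\lfloor n/5\rfloor-1)\rfloor$ with $U$ uniform on $(0,1)$, so that $n/m\to5/U$, and condition on $U$. Part (i) is unchanged, because its constants do not depend on $\mu$. Part (ii) then whp excludes any prescribed size bound of the form $e^{o(n)}$ for the forward searches of §2.3.

Their generator uses $\tau=(\bar p+a\bar s)/k$, with setup times drawn from $[1,s\bar p]$. If we read their averages as expectations, then all their settings satisfy $\bar s\le\bar p\le\tau$, and $\rho$ ranges from about 0.85 to 1.13. It exceeds 1 for one of the nine pairs $(s,a)$ when $k=0.8$, and for six when $k=0.9$. Their test set thus lies on both sides of the threshold.

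## 5. Conclusions

For bounded instances with many small families, setup jobs deliver essentially all their value at the root. Deriving them again in every node, solving the modified problem exactly, and learning nogoods gain only $o(n)$ unless the search has exponential size. For maximum flow time on such instances, the fraction of the optimum that subexponential search can guarantee to certify is asymptotically one third. In the random model, a linear gap appears as soon as the machine cannot keep up without batching.

These results are asymptotic, and our constants are very small. They do not explain running times for 50 jobs, where Schutten et al. found a dependence on $k$ but none on $a$ or $s$.

The lower bounds also concern the method, and do not show that the random instances are hard for every algorithm. The proof of Theorem 4(ii) itself passes the barrier by weighing idle time against extra setups over all families at once. Linear programming and Lagrangian bounds can express such trade-offs. Whether they lead to exact solutions in subexponential time for $\rho>1$ remains open.
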